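# Quasi-geometric infinite divisibility via the renewal equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Bouzar's characterization of the distributions on $\mathbf R_+$ whose Poisson mixture at a given intensity is geometrically infinitely divisible. One limit of Taylor coefficients and one summation of a renewal equation take the place of the representation theorems used before. The companion criterion, for infinitely divisible mixtures with a log-convex Lévy measure, is obtained by applying one elementary inequality twice. Its stated log-concave analogue is shown to be false. The method extends to random sums whose numbers of terms are positive, have commuting generating functions, and have finite but unbounded means.

*Keywords and Phrases:* Poisson mixture, geometric sum, renewal equation, probability generating function, log-convexity.

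*AMS Subject Classification:* 60E07

## 1. Introduction

Following Klebanov et al. (1984), call a random variable (rv) $Y$ geometrically infinitely divisible (g.i.d.) when, for each $p\in(0,1)$, it can be written as

$$Y\overset{d}{=}\sum_{i=1}^{N_p}Y_i^{(p)}.\tag{1.1}$$

Here the summands are iid, real-valued and independent of $N_p$, and $\Pr(N_p=k)=pq^{k-1}$ for $k\ge1$. Throughout, $q=1-p$.

Let $X$ take values in $\mathbf R_+=[0,\infty)$ and have Laplace-Stieltjes transform (LST) $\phi$. Its $\lambda$-Poisson mixture, $\lambda>0$, is the rv on $\mathbf Z_+=\{0,1,\dots\}$ with probability generating function (pgf)

$$P(z)=\phi(\lambda(1-z)).\tag{1.2}$$

Puri and Goldie (1979) studied when this mixture is infinitely divisible (i.d.), and Bouzar (2021) determined when it is g.i.d. His main theorem (Proposition 2.2 there) gives three equivalent criteria. Its proof rests on two imported results: the compound geometric representation of g.i.d. laws on $\mathbf Z_+$, and their characterization by a stability equation in Aly and Bouzar (2000). His second criterion (Lemma 3.5 and Proposition 3.6 there) concerns log-convex Lévy measures. It requires in addition a theorem of Hansen (1988), an auxiliary recursion, and an induction on products of terms of the Lévy measure.

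Our aim is to prove both results at full strength without any of these tools. In Section 2 the main theorem is reduced to one cycle of four short implications. In Section 3 the log-convex criterion, Hansen's log-convex theorem included, is read off from one inequality. Section 4, which is not needed for either proof, treats more general random sums. What we contribute in Sections 2 and 3 is the shorter route to known results. The origin of each ingredient is indicated after the proofs.

We close this section by translating two distributional identities into pgf's. Let $Y$ be $\mathbf Z_+$-valued with pgf $P$. The summands in (1.1) must then be $\mathbf Z_+$-valued too, since $\Pr(N_p=1)>0$. If $G$ denotes their pgf, (1.1) says that $P=pG/(1-qG)$, that is,

$$(p+qP)\,G=P.\tag{1.3}$$

Next, a mixed Bernoulli variable $B$ with mixing variable $V\in(0,1)$ is just a Bernoulli variable with mean $b=E(V)\in(0,1)$, and every such $b$ occurs. If $S$ has pgf $Q$, and $Y,B,S$ are independent, then $Y\overset{d}{=}B(Y+S)$ says that

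$$P=1-b+bQP.\tag{1.4}$$

## 2. Quasi-geometric infinite divisibility

**Definition 2.1** (Bouzar (2021)). An $\mathbf R_+$-valued rv is $\lambda$-quasi-geometrically infinitely divisible ($\lambda$-q.g.i.d.) when its $\lambda$-Poisson mixture is g.i.d.

Let $P(z)=\sum_{n\ge0}u_nz^n$ be any pgf with $u_0>0$. Put

$$A(z)=1-\frac{u_0}{P(z)},\tag{2.1}$$

and let $\sum_{n\ge1}a_nz^n$ be the Taylor series of $A$ at $0$. Comparing coefficients in $P=u_0+AP$ gives the renewal equation

$$u_n=\sum_{k=1}^n a_ku_{n-k},\qquad n\ge1.\tag{2.2}$$

**Lemma 2.2.** Let $Y$ be a $\mathbf Z_+$-valued rv with pgf $P$ and $u_0>0$. These four conditions are equivalent.

(a) $Y$ is g.i.d.

(b) $a_n\ge0$ for all $n\ge1$.

(c) For each $p\in(0,1)$, the function $P/(p+qP)$ on $|z|\le1$ is a pgf.

(d) Equation (1.4) holds for some $b\in(0,1)$ and some pgf $Q$.

When they hold, $A(z)=\sum_{n\ge1}a_nz^n$ for all $|z|\le1$.

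**Proof:** (a)$\Rightarrow$(b). For each $p$, the pgf $G$ in (1.3) satisfies, near $z=0$,

$$\frac{G-1}{p}=\frac{P-1}{p+qP}.$$

Fix $n\ge1$. The coefficient of $z^n$ on the left is nonnegative. On the right it is a polynomial in $p$ divided by $(p+qu_0)^{n+1}$, so it is continuous at $p=0$. At $p=0$ the right side is $1-1/P$, in which $z^n$ has coefficient $a_n/u_0$. Hence $a_n\ge0$.

(b)$\Rightarrow$(d). All terms in (2.2) are nonnegative, so we may sum over $n\ge1$ and interchange the sums. This gives

$$1-u_0=\sum_{k\ge1}a_k.$$

Thus $\sum a_kz^k$ converges absolutely on $|z|\le1$. By (2.2), $P=u_0+P\sum a_kz^k$ there, which proves the last assertion of the lemma. If $u_0<1$, this identity is (1.4) with $b=1-u_0$ and $Q=A/b$. If $u_0=1$, take $b=1/2$ and $Q=1$.

(d)$\Rightarrow$(c). On $|z|\le1$ we have $P=(1-b)/(1-bQ)$, and therefore

$$\frac{P}{p+qP}=\frac{1-\beta}{1-\beta Q}=\sum_{k\ge0}(1-\beta)\beta^kQ^k,\qquad \beta=\frac{pb}{1-qb}\in(0,1).$$

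This is a mixture of pgf's.

(c)$\Rightarrow$(a). The pgf $G=P/(p+qP)$ satisfies (1.3). $\square$

The main theorem of Bouzar (2021) now follows by differentiating (2.1).

**Proposition 2.3.** Let $X$ be an $\mathbf R_+$-valued rv with LST $\phi$, let $\lambda>0$, and let $Y$ be the $\lambda$-Poisson mixture of $X$. Put $K=-\phi'/\phi^2$. These four conditions are equivalent.

(i) $X$ is $\lambda$-q.g.i.d.

(ii) At $\tau=\lambda$,

$$(-1)^nK^{(n)}(\tau)\ge0\quad\text{for all }n\ge0.\tag{2.3}$$

(iii) For each $p\in(0,1)$, the function $\dfrac{\phi(\lambda(1-z))}{p+q\phi(\lambda(1-z))}$ on $|z|\le1$ is a pgf.

(iv) $Y\overset{d}{=}B(Y+S)$ for some $\mathbf Z_+$-valued rv $S$ and some mixed Bernoulli variable $B$ with mixing variable in $(0,1)$, where $Y,B,S$ are independent.

When they hold, (2.3) is valid for every $0<\tau\le\lambda$.

**Proof:** Apply Lemma 2.2 to the pgf (1.2), for which $u_0=\phi(\lambda)>0$. Conditions (i), (iii), (iv) are (a), (c), (d). Since $A'(z)=u_0\lambda K(\lambda(1-z))$,

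$$A^{(n+1)}(z)=u_0\lambda^{n+1}(-1)^nK^{(n)}(\lambda(1-z)),\qquad 0\le z<1,\ n\ge0.\tag{2.4}$$

Setting $z=0$ shows that (ii) is (b). Finally, by the last assertion of the lemma, (b) makes the left side of (2.4) nonnegative on all of $[0,1)$. $\square$

**Remark:** The equivalences in Lemma 2.2 are known. See Aly and Bouzar (2000) and, for the recursion (2.2) as a test for compound geometric laws, Steutel (1970) and Steutel and van Harn (2004, Chapter III). Letting $p\to0$ is the idea of Klebanov et al. (1984), who worked with characteristic functions. Taking the limit one coefficient at a time, as Ospina and Gerber (1987) did for compound Poisson laws, makes continuity theorems and the theory of i.d. laws unnecessary.

Summing (2.2) is a standard step in renewal theory, and here it does two jobs. It produces the stability equation (iv). It also shows that the Taylor series of $A$ converges on the whole unit disc, which is the one delicate point in passing from (ii) to (i).

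## 3. Log-convexity, log-concavity and the Lévy measure

A nonnegative sequence $(v_n,n\ge0)$ is log-convex when $v_n^2\le v_{n-1}v_{n+1}$ for all $n\ge1$, and log-concave when the reverse inequalities hold. A log-convex sequence is either positive throughout or zero for all $n\ge1$, because a positive term of index $n\ge1$ has positive neighbours.

For a distribution $(u_n,n\ge0)$ with $u_0>0$, define $(r_n,n\ge0)$ by

$$(n+1)u_{n+1}=\sum_{k=0}^nr_ku_{n-k},\qquad n\ge0.\tag{3.1}$$

The distribution is i.d. exactly when all $r_n\ge0$ (Steutel (1970)). As in Bouzar (2021), $(r_n)$ is then called its Lévy measure.

**Lemma 3.1.** Let $(u_n,n\ge0)$ be an i.d. distribution with $u_0>0$ whose Lévy measure $(r_n,n\ge0)$ is log-convex. These three conditions are equivalent.

(i) $(u_n)$ is g.i.d.

(ii) $r_0^2\le r_1$.

(iii) $(u_n)$ is log-convex.

**Proof:** All three hold if $u_0=1$, so let $u_0<1$. Under (ii) every $r_n$ is positive, since otherwise all of them would vanish and $u_0$ would be $1$. Hence under either (ii) or (iii) every $u_n$ is positive, and we may put $t_n=u_{n+1}/u_n$. If $t_0\le\dots\le t_n$ and $c_0,\dots,c_n\ge0$, then, term by term,

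$$0\le\sum_{k=0}^nc_ku_{n+1-k}\le t_n\sum_{k=0}^nc_ku_{n-k}.\tag{3.2}$$

(i)$\Rightarrow$(ii). The first two cases of (2.2) and (3.1) give $a_1=r_0$ and $2a_2=r_1-r_0^2$. By Lemma 2.2, $a_2\ge0$.

(ii)$\Rightarrow$(iii). Put $r_{-1}=1$, so that $r_k/r_{k-1}$ is nondecreasing in $k\ge0$. By (3.1), $(m+1)u_m=\sum_{k=0}^mr_{k-1}u_{m-k}$. Multiplying by a real number $x$ and subtracting (3.1), we get

$$\sum_{k=0}^m(xr_{k-1}-r_k)u_{m-k}=(m+1)u_m(x-t_m),\qquad m\ge0.\tag{3.3}$$

Suppose that $t_0\le\dots\le t_n$, which is no condition when $n=0$. Take $x=r_{n+1}/r_n$ and $c_k=xr_{k-1}-r_k$. Then $c_0,\dots,c_n\ge0$ and $c_{n+1}=0$. By (3.3) with $m=n+1$ and $m=n$, inequality (3.2) reads

$$0\le(n+2)u_{n+1}(x-t_{n+1})\le(n+1)u_{n+1}(x-t_n).$$

Hence $t_{n+1}\ge t_n$, and (iii) follows by induction.

(iii)$\Rightarrow$(i). We have $a_1=t_0>0$. Suppose that $a_1,\dots,a_n\ge0$, and take $c_0=0$ and $c_k=a_k$ for $1\le k\le n$. By (2.2), inequality (3.2) gives

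$$u_{n+1}-a_{n+1}u_0\le t_nu_n=u_{n+1}.$$

Hence $a_{n+1}\ge0$, and (i) follows by induction and Lemma 2.2. $\square$

**Proposition 3.2.** Let $X$ be an $\mathbf R_+$-valued rv whose $\lambda$-Poisson mixture $(u_n(\lambda),n\ge0)$ is i.d. with a log-convex Lévy measure $(r_n(\lambda),n\ge0)$. Then $X$ is $\lambda$-q.g.i.d. if and only if $r_0^2(\lambda)\le r_1(\lambda)$, and this holds if and only if $(u_n(\lambda),n\ge0)$ is log-convex.

**Proof:** Since $u_0(\lambda)=\phi(\lambda)>0$, Lemma 3.1 applies. $\square$

**Remark:** The step (iii)$\Rightarrow$(i) is the classical argument of Kaluza (1928). The equivalence of (ii) and (iii) is Theorem 2 of Hansen (1988). His proof uses an identity for $2\times2$ determinants in the style of de Bruijn and Erdős (1953), together with a separate lemma bounding $t_n$. Matsui (2016) reviews that proof and gives a cycle index version, in which both recursions behind (3.3) appear. Our weights $c_k$ are theirs up to a factor. The saving is that no determinant identity has to be derived, and that the bound on $t_n$ comes for free as the left half of (3.2).

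**Remark:** Lemma 3.7 and Proposition 3.8 of Bouzar (2021), stated there without proof, assert that for a log-concave Lévy measure the g.i.d. property is equivalent to $r_0^2\ge r_1$. This is false. Our proof of (i)$\Rightarrow$(ii) made no use of log-convexity, so every g.i.d. law with $u_0>0$ has $r_0^2\le r_1$.

For a counterexample take $\phi(\tau)=(1+\tau)^{-2}$, as in Example 5 of that paper, and put $\rho=\lambda/(1+\lambda)$. Then $r_n=2\rho^{n+1}$ is log-concave and $r_0^2=4\rho^2>2\rho^2=r_1$, so the mixture satisfies the proposed condition but is not g.i.d. Hansen's log-concave theorem, which does not involve the g.i.d. property, is unaffected.

## 4. Generalizations

Let $I\subset(0,1)$ satisfy $\inf I=0$. For $p\in I$, let $N_p$ now be a positive integer-valued rv with mean $1/p$ and pgf $H_p$, and suppose that the $H_p$ commute under composition. There is then an rv $W\ge0$ with $E(W)=1$ whose LST $\ell$ satisfies

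$$\ell(\tau)=H_p(\ell(p\tau)),\qquad \tau\ge0,\ p\in I\tag{4.1}$$

(Gnedenko and Korolev (1996), proof of Theorem 4.6.1). The limit $\ell(\infty)<1$ is a fixed point of $H_p$, and $H_p(z)<z$ on $(0,1)$. Hence $W>0$ almost surely, and $\ell$ maps $[0,\infty)$ bijectively onto $(0,1]$.

A $\mathbf Z_+$-valued rv is called $\mathcal N$-i.d. when (1.1) holds for each $p\in I$, with these $N_p$ and with $\mathbf Z_+$-valued summands. The limit and the summation of Section 2 carry over to this setting.

**Proposition 4.1.** Let $(N_p,p\in I)$ be as above, so that in particular $N_p\ge1$ and $\inf I=0$. Let $X$ be an $\mathbf R_+$-valued rv with LST $\phi$, let $\lambda>0$, and put $K=\phi'/\ell'(\ell^{-1}(\phi))$. These three conditions are equivalent.

(i) The $\lambda$-Poisson mixture of $X$ is $\mathcal N$-i.d.

(ii) This $K$ satisfies (2.3) at $\tau=\lambda$.

(iii) For each $p\in I$, the function $G_p(z)=H_p^{-1}(\phi(\lambda(1-z)))$ on $[0,1]$ is a pgf.

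When they hold, (2.3) is valid for every $0<\tau\le\lambda$.

**Proof:** Let $P$ be as in (1.2). Since (1.1) reads $P=H_p\circ G$, (i) and (iii) are equivalent. The case $X=0$ is trivial, so assume $P(0)<1$. Put $\psi=\ell^{-1}\circ P$, $c=\psi(0)>0$ and $C=c-\psi$. Then $C$ is analytic at $0$, and by (4.1) and the chain rule,

$$G_p=\ell(p\psi),\qquad C'(z)=\lambda K(\lambda(1-z)).\tag{4.2}$$

Thus (ii) says that the Taylor coefficients of $C$ at $0$ are nonnegative.

(iii)$\Rightarrow$(ii). For $n\ge1$, the nonnegative number $G_p^{(n)}(0)/p$ equals $\ell'(pc)\psi^{(n)}(0)$ plus a linear combination, with coefficients free of $p$, of the terms

$$p^{k-1}\ell^{(k)}(pc)=(-1)^kE\bigl[W(pW)^{k-1}e^{-pcW}\bigr],\qquad 2\le k\le n.$$

As $p\to0$ in $I$, these terms tend to $0$ by dominated convergence, while $\ell'(pc)\to-1$. Hence $C^{(n)}(0)\ge0$.

(ii)$\Rightarrow$(iii). Near $0$ we have $P=\ell(c-C)=\sum_{k\ge0}E[W^ke^{-cW}]\,C^k/k!$. This is an identity between power series with nonnegative coefficients, so it may be summed at any $z\in[0,1]$. Writing $\widehat C(z)\in[0,\infty]$ for the sum of the Taylor series of $C$, we obtain

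$$P(z)=E\exp\{(\widehat C(z)-c)W\},\qquad 0\le z\le1.$$

At $z=1$ this forces $\widehat C(1)=c$. So $Q=\widehat C/c$ is a pgf and $\psi=c(1-Q)$ on $[0,1]$. Consequently $G_p=E\exp\{-pcW(1-Q)\}$ is a mixture of compound Poisson pgf's. The last assertion follows from (4.2) and $C=cQ$. $\square$

**Remark:** Proposition 4.1 of Bouzar (2021) states this equivalence, with details omitted, without assuming $N_p\ge1$ or $\inf I=0$. We do not treat the case $\Pr(N_p=0)>0$.

The assumption on $I$ cannot simply be dropped. Take $I=\{1/2\}$, $N_{1/2}=2$ and $\ell(\tau)=e^{-\tau}$, and let $X$ be binomial with parameters $2$ and $\theta$. Then (i) holds, because $X$ is a sum of two iid nonnegative terms. However, $K=2v$ with $v=\theta e^{-\tau}/(1-\theta+\theta e^{-\tau})$, and $K''=2v(1-v)(1-2v)$ is negative at $\tau=\lambda$ when $\theta<1$ is close to $1$.

## References

1. E.E. Aly and N. Bouzar, On geometric infinite divisibility and stability, Annals of the Institute of Statistical Mathematics, 52 (2000), 790–799.

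2. N. Bouzar, Quasi-geometric infinite divisibility, arXiv preprint (December 2021).

3. N.G. de Bruijn and P. Erdős, On a recursion formula and on some Tauberian theorems, Journal of Research of the National Bureau of Standards, 50 (1953), 161–164.

4. B.V. Gnedenko and V.Y. Korolev, *Random Summation: Limit Theorems and Applications*, CRC Press, Boca Raton (1996).

5. B.G. Hansen, On log-concave and log-convex infinitely divisible sequences and densities, Annals of Probability, 16 (1988), 1832–1839.

6. T. Kaluza, Über die Koeffizienten reziproker Potenzreihen, Mathematische Zeitschrift, 28 (1928), 161–170.

7. L.B. Klebanov, G.M. Maniya, and I.A. Melamed, A problem of Zolotarev and analogs of infinitely divisible and stable distributions in a scheme for summing a random number of random variables, Theory of Probability and its Applications, 29 (1984), 791–794.

8. M. Matsui, Log-convexity and the cycle index polynomials with relation to compound Poisson distributions, arXiv:1609.06875 (2016).

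9. A.V. Ospina and H.U. Gerber, A simple proof of Feller's characterization of the compound Poisson distributions, Insurance: Mathematics and Economics, 6 (1987), 63–64.

10. P.S. Puri and C.M. Goldie, Poisson mixtures and quasi-infinite divisibility of distributions, Journal of Applied Probability, 16 (1979), 138–153.

11. F.W. Steutel, *Preservation of Infinite Divisibility under Mixing and Related Topics*, Mathematical Centre Tracts 33, Mathematisch Centrum, Amsterdam (1970).

12. F.W. Steutel and K. van Harn, *Infinite Divisibility of Probability Distributions on the Real Line*, Marcel Dekker, New York (2004).
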